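# A Short Proof of the Lower Bound for Finite-Sum Nonconvex–Strongly-Concave Minimax Optimization with Exact Proximal Oracles

Claude

*Autonomous unpublished manuscript*

**Abstract.** Peng, Tang and Jia proved that finding an $\varepsilon$-stationary point of a finite-sum nonconvex–strongly-concave minimax problem takes $\Omega(n+\min\{\sqrt n\,\kappa,n^{3/4}\sqrt\kappa\}L\Delta/\varepsilon^2)$ component queries, even for unrestricted randomized algorithms with exact proximal access. We give a short, self-contained proof of their theorem, including every property it asserts of the hard instances, with explicit constants. Each stage of our chain is a vector held near a simplex, and its secret is the position of one coordinate. Stages are joined by paths whose edge energies vanish on a cone, so queries of large norm need no special treatment. Cauchy–Schwarz and convexity determine the value function up to a small error. A counting argument and Markov's inequality then bound what an algorithm can learn.

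**Keywords:** minimax optimization, finite sums, oracle complexity, randomized lower bounds, proximal oracles

## 1 Introduction

Training on $n$ examples against a penalized adversary leads to the nonconvex–strongly-concave (NC–SC) problem

$$\min_p V(p),\qquad V(p)=\max_yF(p,y),\qquad F=\frac1n\sum_{i=1}^nF_i. \tag{1}$$

Here $F$ is $\mu$-strongly concave in $y$, the components have mean-squared smoothness $L$, and the initial gap of $V$ is at most $\Delta$. One asks how many component queries are needed to reach $\|\nabla V(p)\|\le\varepsilon$. Put

$$\kappa=L/\mu,\qquad S=L\Delta/\varepsilon^2,\qquad h=\min\{\sqrt n\,\kappa,\ n^{3/4}\sqrt\kappa\}.$$

Zhou (2026) showed that the answer is $n+hS$, up to logarithms, for zero-respecting methods started at an exact dual maximizer. Peng, Tang and Jia (2026, Theorem 1) extended the lower bound $\Omega(n+hS)$ to all randomized algorithms and to exact component proximal steps. Their proof is long. It controls large queries with caps, gates, cutoffs and radial penalties, and it must then show that these devices create no easy stationary points.

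We prove the same theorem without these devices.

Why can they be dropped? We give each edge the energy $\frac12(|\ell(Y)|-\delta\|Y\|)_+^2$, where $Y$ is the pair of endpoints and $\ell(Y)$ is the difference of two hidden coordinates. This function is homogeneous, so enlarging a query cannot activate it. It fails to be convex only by $O(\delta)$, and the ridge that supplies strong concavity absorbs this defect. The same ridge places the energy of each path between two nearby quadratics, which is all that our stationarity argument needs. Table 1 compares the two proofs.

| Step | Peng, Tang and Jia | This paper |
|---|---|---|
| Instances | A path family with two calibrations, a primal family, and a baseline instance | One formula, with free or pinned nodes |
| Large queries | Caps, gates, cutoffs and radial penalties | Homogeneous edges (Lemma 2) |
| Dual elimination | Green matrix, endpoint compensation, localization of the maximizer | Cauchy–Schwarz and convexity (Lemma 4) |
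| Stationarity barrier | Case analysis and three compactness arguments | One projection inequality per stage (Lemma 5) |
| Information bound | Reflections, spherical concentration, posterior potential | Markov's inequality and counting (Lemma 8) |

*Table 1: The main steps of the two proofs.*

## 2 Models and Main Results

We keep the function class, the oracles and the cost model of Peng, Tang and Jia.

### 2.1 The Function Class and the Oracles

Let $[n]=\{1,\dots,n\}$ and $w=(p,y)$. Both variables range over Euclidean spaces. A finite sum with continuously differentiable components belongs to $\mathcal F(n,L,\mu,\Delta)$ if $F(p,\cdot)$ is $\mu$-strongly concave for every $p$ and

$$\frac1n\sum_i\|\nabla F_i(w)-\nabla F_i(w')\|^2\le L^2\|w-w'\|^2\quad\text{for all }w,w', \tag{2}$$

$$V(0)-\inf V\le\Delta,\qquad \|\nabla F(0,0)\|^2\le2L\Delta. \tag{3}$$

We call the least $L$ satisfying (2) the *root-mean-square (RMS) constant* of the components. We write $y^*(p)$ for the dual maximizer and $G_0=\sup_yF(0,y)-\inf_pF(p,0)$ for the initial primal–dual gap.

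A first-order query names an index $i$ and a center $(\bar p,\bar y)$, and it receives the value and the gradient of $F_i$ there. A proximal query also names a parameter $\gamma>0$, and it receives in addition a saddle point of

$$H_{i,\gamma}(p,y)=F_i(p,y)+\frac{\|p-\bar p\|^2-\|y-\bar y\|^2}{2\gamma}. \tag{4}$$

The parameter must be *legal*, meaning that (4) is globally convex–concave and has a saddle point.

An algorithm knows the dimensions, $\varepsilon$ and the class parameters. Its queries, its stopping time and its output $p_{\rm out}$ may depend arbitrarily on the transcript and on a private random seed. Its cost $Q$ is the number of queries it makes.

**Theorem 1 (Lower bound for every condition number).** *Let $n\ge2$, $L,\mu,\Delta>0$, $\kappa\ge1$ and $0<\varepsilon^2\le2^{-25}L\Delta$. Consider an algorithm that may use both kinds of query and terminates almost surely.*

1. *If $\mathbb E\|\nabla V(p_{\rm out})\|\le\varepsilon$ on every instance of $\mathcal F(n,L,\mu,\Delta)$, then $\mathbb EQ\ge2^{-48}(n+hS)$ on some instance.*
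2. *If it has a deterministic query cap and achieves $\|\nabla V(p_{\rm out})\|\le\varepsilon$ with probability at least $2/3$ on every instance, then the cap exceeds $2^{-47}(n+hS)$.*

*The hard instances form a finite family of dimension $O(n^3\kappa^{7/2}S^3)$. Their components are $C^{1,1}$ and individually $\mu$-strongly concave in $y$. They satisfy $y^*(0)=0$ and $G_0\le\max\{2,64\sqrt n/\kappa\}\Delta$. The set of legal parameters is the same for all components, instances and centers, and every legal proximal query has a unique response.*

The proof occupies Appendices A–D and relies on no earlier lower bound.

### 2.2 Comparison with the Original Statement

*Constants.* The original theorem assumes $\varepsilon^2\le2^{-52}c_\star^2L\Delta$ and has leading constant $2^{-96}c_\star^2$, where $c_\star\le1/2$ comes from a compactness argument. Theorem 1 therefore contains it. For $\kappa\ge32\sqrt n$ we have $G_0\le2\Delta$, so Theorem 1 also gives the lower-bound part of their Theorem 3, which asks for $G_0\le1025\Delta$.

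*Dimension.* The original theorem asserts polynomial dimension, as does ours. Our polynomial has a higher degree than the one their proof gives.

## 3 Technical Overview

This section describes the construction informally, before rescaling. We write $z[u]$ for coordinate $u$ of a vector $z\in\mathbb R^D$.

### 3.1 A Chain of Simplices

Let $K=\{z\in\mathbb R^D:z\ge0,\ \sum_uz[u]\le1\}$. Each stage $x_j\in\mathbb R^D$ has one hidden coordinate $t_j$. The value function is close to

$$16k\sum_{j=0}^T\operatorname{dist}(x_j,K)^2-t_0-\frac12\sum_{j=1}^T(t_{j-1}+t_j)^2 .$$

The first sum holds every stage near $K$. The term $-t_0$ pushes $x_0$ to the vertex at its hidden position. Once $t_{j-1}$ is large, the last sum does the same to $x_j$. An approximately stationary point thus discloses the hidden position of $x_T$.

### 3.2 Paths as Springs in Series

We produce the square $\frac12(t_{j-1}+t_j)^2$ by joining $x_{j-1}$ to $-x_j$ with springs whose junctions are dual variables. The two end springs have stiffness $k$ and appear in every component. Each of the $m$ inner springs has stiffness $a\asymp m$ and belongs to one random component, its *owner*. A ridge of small order $1/m$ on the junctions hardly changes the minimum energy.

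How long can the paths be? An owner carries its spring with weight $na$, which costs about $\sqrt n\,m$ in the RMS constant. For $k=4$ the ratio of dual smoothness to strong concavity is then of order $\sqrt n\,m^2$, which allows $m\asymp\sqrt\kappa/n^{1/4}$.

When $\kappa$ is below $\sqrt n$, we take $m=1$ and let end springs with $k\asymp\sqrt n/\kappa$ supply the strong concavity. For $\kappa<16$ we pin the junctions to the stages. In all cases the primal smoothness is of order $k$, which leaves room for about $S/k$ stages. Finding all owners takes about $nmS/k\asymp hS$ queries. The term $-t_0$ also has an owner, and this accounts for the additive $n$.

### 3.3 Hiding and Proximal Responses

We answer the algorithm using only the terms whose owners it has found. Consecutive terms have different owners, so every omitted term of the queried component involves only positions that the answers have not used. The center and the simulated proximal response are both independent of those positions. With high probability the omitted terms vanish at both points, together with their gradients, and the simulated answer is then the true one.

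## 4 Related Work

Lower bounds for finite-sum NC–SC problems in restricted models are due to Zhang et al. (2021) and Han et al. (2024). Li et al. (2021) linked primal stages through dual paths. From Zhou (2026) we take random edge owners, distinct owners for adjacent edges, and the scaling of the path length. That paper also uses two-node paths for moderate $\kappa$, a primal chain for bounded $\kappa$, and a hidden component for the term $n$. Zhang, Wu and Yang (2026) obtain strong concavity from a squared primal–dual distance, as our end springs do.

Flat edges, and their use in checking a proximal response against a truncated function, go back to Woodworth and Srebro (2016). Carmon et al. (2020) handle large queries by radial compression, and Bubeck et al. (2019) use a convex wall outside correlation cones. Wu et al. (2026) combine flat edges with a convex radial term for NC–SC problems. Guo and Xu (2026, Lemma 3.2) also work with approximate endpoint derivatives of a path.

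The closest work is that of Peng, Tang and Jia (2026). We borrow their public identity couplings, their comparison with a simulated transcript, and their cosine coordinates, which fix the legal parameters. Their flat zones already widen with the query radius outside a ball. Our changes are to make the width exactly proportional to the norm, to absorb the resulting curvature in the ridge, and to use a simplex chain that tolerates relative errors in its links.

## 5 Discussion

The stationarity argument uses only that each link is convex, differentiable and close in value to a square. It should therefore apply to other ways of building links. Hiding a coordinate rather than a direction makes the prior finite and removes the need for concentration inequalities, at the price of a larger dimension.

We do not revisit the upper bounds of Peng, Tang and Jia or their corollary for the protocol of Han et al. Like theirs, our components can have individual smoothness of order $\sqrt nL$, so the construction does not address individually $L$-smooth sums.

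## Appendix A. The Hard Family and Its Smoothness

The hypothesis of Theorem 1 says that $S\ge2^{25}$. Set

$$m=\max\{1,\lfloor2^{-13}\sqrt\kappa/n^{1/4}\rfloor\},\qquad k_0=\max\{4,\,2^7\sqrt n/\kappa\},\qquad k=\min\{k_0,\,2^{-22}S\},$$

$$T=\lfloor2^{-22}S/k\rfloor-1,\quad E=mT,\quad\theta=2^{-18},\quad\nu=\frac\theta m,\quad\delta=\frac{\nu}{8nm},\quad D=\frac{n(E+1)^2}{\delta^2}.$$

Then $k\ge4$, $T\ge0$, and $D$ is an integer. Moreover,

$$T\ge1\ \Longrightarrow\ k=k_0,\qquad\qquad m\ge2\ \Longrightarrow\ k=4\text{ and }T\ge1. \tag{5}$$

### A.1 Hidden Positions, Owners, and Components

An instance is specified by *positions* $u_0,\dots,u_E\in[D]$ and *owners* $\sigma_0,\dots,\sigma_E\in[n]$, subject to $\sigma_e\ne\sigma_{e-1}$ for $e\ge1$.

There are stages $x_0,\dots,x_T\in\mathbb R^D$, and we put $t_j=x_j[u_{jm}]$. For each $j\in[T]$ there is a path $y_j=(y_{j,0},\dots,y_{j,m})$ of nodes in $\mathbb R^D$. The *hidden coordinate* of $y_{j,l}$ is the one at position $u_{(j-1)m+l}$. For $l\in[m]$, the edge $e=(j-1)m+l$ has

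$$Y_e=(y_{j,l-1},y_{j,l}),\qquad \ell_e=y_{j,l-1}[u_{e-1}]-y_{j,l}[u_e],\qquad q_e=\tfrac12\bigl(|\ell_e|-\delta\|Y_e\|\bigr)_+^2 .$$

We say that $e$ is *active* at a point if $|\ell_e|>\delta\|Y_e\|$ there. The nodes play one of two roles.

- **Free case, $\kappa\ge16$.** The nodes are dual variables, and $a=m/(1-2/k)$. Thus $2/k+m/a=1$.
- **Pinned case, $\kappa<16$.** Here $m=1$. We substitute $y_{j,0}=x_{j-1}$ and $y_{j,1}=-x_j$, so that no variable $y$ remains, and we take $a=1$.

In both cases $a\le2m$. The *owned terms* are $A_0=t_0$ and $A_e=a\,q_e$ for $e\in[E]$. With the simplex $K$ of Section 3.1, let $W(x)=16k\sum_{j=0}^T\operatorname{dist}(x_j,K)^2$ and

$$f_i(x,y)=W(x)-\frac k2\sum_{j=1}^T\bigl(\|y_{j,0}-x_{j-1}\|^2+\|y_{j,m}+x_j\|^2\bigr)-\frac\nu2\sum_{j=1}^T\|y_j\|^2-n\sum_{e:\,\sigma_e=i}A_e. \tag{6}$$

To rescale, put

$$\lambda=\frac{L}{2^8k},\qquad\lambda'=\begin{cases}\mu/k,&m=1,\\2\mu/\nu,&m\ge2,\end{cases}\qquad\Lambda=\frac{2^{12}\varepsilon^2}{\lambda},\qquad B=\sqrt n\,L.$$

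The instance has primal variable $p=(\tilde x,\xi)$ with $\xi\in\mathbb R^n$, and dual variable $(\tilde y,\zeta)$ with $\zeta\in\mathbb R$. Its components are

$$F_i=\Lambda f_i(x,y)+B(1-\cos\xi_i)-\frac\mu2\zeta^2,\qquad x=\sqrt{\lambda/\Lambda}\;\tilde x,\quad y=\sqrt{\lambda'/\Lambda}\;\tilde y. \tag{7}$$

The scalar $\zeta$ only keeps the dual space nontrivial when $\tilde y$ is absent. Since $E+1\le mS$ and $m\le\sqrt\kappa$, the total dimension is at most $3(E+1)D+n+1=O(n^3\kappa^{7/2}S^3)$.

For $0\le r\le E+1$, the *truncation* $F_i^r$ is obtained by deleting the terms $A_e$ with $e\ge r$. It is determined by $(\sigma_e,u_e)_{e<r}$, and $F_i^{E+1}=F_i$.

### A.2 Curvature Bounds

**Lemma 2 (Homogeneous edges).** *As a function of $Y_e$, the energy $q_e$ has a $4$-Lipschitz gradient, and $q_e+\delta\|Y_e\|^2$ is convex. Both $q_e$ and $\nabla q_e$ vanish where $e$ is inactive. Moreover,*

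$$\tfrac12\ell_e^2-2\delta\|Y_e\|^2\le q_e\le\tfrac12\ell_e^2. \tag{8}$$

**Proof.** Drop the subscript and let $\rho=|\ell|-\delta\|Y\|$. The linear form $\ell$ has norm $\sqrt2$, so $\rho$ is $2$-Lipschitz and $\rho\le2\|Y\|$. Hence $q=\frac12\rho_+^2$ has zero value and zero gradient wherever $\rho\le0$. On the open cone $\{\rho>0\}$ the function $\rho$ is smooth, and

$$\nabla q=\rho\nabla\rho,\qquad\nabla^2q=\nabla\rho\nabla\rho^\top-\frac{\delta\rho}{\|Y\|}\Bigl(I-\frac{YY^\top}{\|Y\|^2}\Bigr).$$

So $\nabla q$ is continuous everywhere, and $-2\delta I\preceq\nabla^2q\preceq4I$ on the cone. The cone is defined by a quadratic inequality, so a segment meets it in at most two intervals. Integrating along segments proves the Lipschitz and convexity claims. Finally, (8) follows from $b^2-2bc\le(b-c)_+^2\le b^2$ for $b,c\ge0$. ∎

**Lemma 3 (Smoothness and componentwise concavity).** *For the components (7) and for each of their truncations, the terms $\Lambda f_i$ have RMS constant at most $L/2$ in $(\tilde x,\tilde y)$. Condition (2) holds, and each component is $C^{1,1}$ and $\mu$-strongly concave in the dual variable.*

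**Proof.** Let $\Gamma_i=na\sum q_e$, where the sum runs over the undeleted edges owned by $i$. These edges share no node, because consecutive owners differ.

*Concavity.* Only the free case needs proof. By Lemma 2, $\Gamma_i+na\delta\|y\|^2$ is convex, and $na\delta\le\nu/4$. So $f_i$ is $(\nu/2)$-strongly concave in $y$. If $m=1$, every node occurs in the first sum of (6), and $f_i$ is $k$-strongly concave in $y$. In either case the factor $\lambda'$ turns the modulus into $\mu$.

*Smoothness.* Each node lies on at most two edges, so Lemma 2 gives

$$\frac1n\sum_i\|\nabla\Gamma_i(y)-\nabla\Gamma_i(y')\|^2\le16na^2\sum_e\|Y_e-Y_e'\|^2\le32na^2\|y-y'\|^2.$$

In the pinned case the same bound holds with $x$ in place of $y$. The edges therefore have RMS constant at most $6a\sqrt n$.

The term $A_0$ is linear, and $\nabla W$ is $32k$-Lipschitz. In the free case the end springs form a quadratic form with values between $0$ and $2k\|x\|^2+k\|y\|^2$. RMS constants are subadditive, so after rescaling we get the following bounds.

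- If $T=0$, the constant is at most $32k\lambda\le L/2$.
- In the pinned case with $T\ge1$, (5) gives $k\ge8\sqrt n$. The constant is at most $(32k+2\nu+6\sqrt n)\lambda\le33k\lambda\le L/2$.
- In the free case with $T\ge1$, the constant is at most $36k\lambda+(2k+13m\sqrt n)\lambda'$, and $36k\lambda\le L/4$. If $m=1$, then $k=k_0$ and the second summand is $2\mu+13\sqrt n\mu/k\le L/8+13L/128\le L/4$. If $m\ge2$, then $k=4$ and the second summand is at most $16m\sqrt n\cdot2^{19}m\mu\le L/8$.

The three summands of (7) act on separate variables. Their RMS constants are at most $L/2$, $B/\sqrt n=L$ and $\mu\le L$. This proves (2), which makes each $\nabla F_i$ Lipschitz. ∎

## Appendix B. The Value Function and Its Stationary Points

Let $f=\frac1n\sum_if_i$. In this mean every owned term has weight one. For $j\in[T]$ put $Z_j=(x_{j-1},x_j)$ and

$$R_j(y_j)=\frac\nu2\|y_j\|^2+a\sum_{e\text{ on path }j}q_e,\qquad M_j(Z_j)=\min_{y_j}\Bigl\{\frac k2\|y_{j,0}-x_{j-1}\|^2+\frac k2\|y_{j,m}+x_j\|^2+R_j(y_j)\Bigr\}.$$

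In the pinned case, put instead $M_j(Z_j)=R_j(x_{j-1},-x_j)$. Then

$$V(p)=\Lambda v(x)+\frac Bn\sum_i(1-\cos\xi_i),\qquad v(x)=W(x)-t_0-\sum_{j=1}^TM_j(Z_j). \tag{9}$$

### B.1 Eliminating a Path

**Lemma 4 (A path acts as one spring).** *Let $P_j(Z_j)=\frac12(t_{j-1}+t_j)^2$. The function $M_j$ is convex and differentiable, and*

$$P_j\le M_j\le P_j+\theta\|Z_j\|^2,\qquad\|\nabla M_j-\nabla P_j\|\le3\sqrt\theta\,\|Z_j\|. \tag{10}$$

**Proof.** Each node lies on at most two edges, and $4a\delta\le\nu/2$. By Lemma 2, $R_j$ is convex and

$$\frac a2\sum_e\ell_e^2\le R_j\le\frac a2\sum_e\ell_e^2+\frac\nu2\|y_j\|^2, \tag{11}$$

where the sums run over path $j$. In the pinned case the only edge has $\ell_e=t_{j-1}+t_j$, so this proves everything except the gradient bound.

*The free case.* As a partial minimum of a convex function, $M_j$ is convex. Freezing $y_j$ at the minimizer gives a differentiable majorant that touches $M_j$ at the given point. Hence $M_j$ is differentiable.

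Let $\alpha=t_{j-1}-y_{j,0}[u_{(j-1)m}]$ and $\beta=y_{j,m}[u_{jm}]+t_j$. The sum $\alpha+\sum_e\ell_e+\beta$ telescopes to $s=t_{j-1}+t_j$. Since $2/k+m/a=1$, Cauchy–Schwarz gives

$$s^2\le k\alpha^2+a\sum_e\ell_e^2+k\beta^2. \tag{12}$$

Together with (11), this shows $M_j\ge P_j$.

For the upper bound, start from $y_{j,0}=x_{j-1}$, $y_{j,m}=-x_j$ and zero interior nodes. Change only the hidden coordinates, so that $\alpha=\beta=s/k$ and every $\ell_e=s/a$. Then (12) is an equality. The new hidden coordinates lie between $t_{j-1}$ and $-t_j$, so every node has norm at most $\|Z_j\|$. By (11), $M_j\le P_j+\frac\nu2(m+1)\|Z_j\|^2\le P_j+\theta\|Z_j\|^2$.

*Gradients.* Drop the subscript $j$. For any vector $U$, convexity and the value bounds give

$$\begin{aligned}\langle\nabla M(Z)-\nabla P(Z),U\rangle&\le M(Z+U)-M(Z)-\langle\nabla P(Z),U\rangle\\&\le P(Z+U)-P(Z)-\langle\nabla P(Z),U\rangle+\theta\|Z+U\|^2\\&=P(U)+\theta\|Z+U\|^2 .\end{aligned}$$

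Since $P(U)\le\|U\|^2$, the last line is at most $3\theta\|Z\|^2$ whenever $\|U\|=\sqrt\theta\|Z\|$. Maximizing over such $U$ proves the claim for $Z\ne0$. At $Z=0$ both functions attain their minimum, so both gradients vanish. ∎

### B.2 The Stationarity Barrier and the Initial Budgets

Let $\pi_j$ be the projection of $x_j$ onto $K$, and let $d_j=\|x_j-\pi_j\|$. Then

$$\|x_j\|\le1+d_j,\qquad t_j\ge\pi_j[u_{jm}]-d_j\ge-d_j. \tag{13}$$

Let $\hat u(p)$ be the first position at which $\pi_T$ has its largest coordinate. The map $\hat u$ does not depend on the positions or the owners.

**Lemma 5 (Stationary points disclose the last position).** *If $\|\nabla V(p)\|\le4\varepsilon$, then $\hat u(p)=u_E$.*

**Proof.** By (7) and (9), $\nabla_{\tilde x}V=\sqrt{\lambda\Lambda}\,\nabla v=64\varepsilon\nabla v$. So $\|\nabla v(x)\|\le1/16$.

Put $d=\max_jd_j$ and $t_{-1}=1$, and let $\mathbf e_j$ be the unit vector at position $u_{jm}$. The gradient of $W$ in stage $j$ is $g_j=32k(x_j-\pi_j)$. The gradient of $t_0+P_1+\dots+P_T$ in stage $j$ is $\phi_j\mathbf e_j$, where $\phi_j$ is $t_{j-1}$ plus at most three terms from $t_0,\dots,t_T$. For instance, $\phi_j=t_{j-1}+2t_j+t_{j+1}$ when $0<j<T$. By (13),

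$$|\phi_j|\le4(1+d),\qquad\phi_j\ge t_{j-1}-3d.$$

A stage meets at most two paths, and each $\|Z_j\|\le\sqrt2(1+d)$. So (10), with $\sqrt\theta=1/512$, gives

$$\|g_j-\phi_j\mathbf e_j\|\le\frac1{16}+\frac9{512}(1+d). \tag{14}$$

It follows that $128d\le\max_j\|g_j\|\le5(1+d)$. Hence $d<1/24$, and the right side of (14) is below $1/12$.

Now suppose that $t_{j-1}\ge1/2$, which holds for $j=0$. Then $\phi_j\ge3/8$. Since $\mathbf e_j\in K$, the projection satisfies $\langle g_j,\mathbf e_j-\pi_j\rangle\le0$. Also $\|\mathbf e_j-\pi_j\|\le\sqrt2$. Therefore

$$\phi_j\bigl(1-\pi_j[u_{jm}]\bigr)=\langle\phi_j\mathbf e_j,\mathbf e_j-\pi_j\rangle\le\langle\phi_j\mathbf e_j-g_j,\mathbf e_j-\pi_j\rangle\le\frac{\sqrt2}{12}<\frac18 .$$

So $\pi_j[u_{jm}]>2/3$, and $t_j>1/2$ by (13). By induction, $\pi_T[u_E]>2/3$. The other coordinates of $\pi_T$ are nonnegative and sum to less than $1/3$. ∎

**Lemma 6 (Initial budgets).** *Every instance satisfies (3), $y^*(0)=0$ and $G_0\le k\Delta/2$.*

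**Proof.** At the origin every term of (7) vanishes, and only $A_0$ has a nonzero gradient. Thus $y^*(0)=0$, $V(0)=0$ and $\|\nabla F(0,0)\|^2=2^{12}\varepsilon^2\le2L\Delta$.

Let $1\le b\le k/2$. From (13) and $(1+d_j)^2\le\frac32+3d_j^2$ we get

$$W(x)-t_0-b\sum_{j=1}^T\|Z_j\|^2\ge\sum_{j=0}^T\bigl[16kd_j^2-2b(1+d_j)^2\bigr]\ge-3b(T+1).$$

By (10), $M_j\le\frac43\|Z_j\|^2$. The choice $b=4/3$ therefore gives

$$V\ge-4(T+1)\Lambda=-2^{22}k(T+1)\Delta/S\ge-\Delta.$$

In the free case, the choice $b=k/2$ gives $f(x,0)\ge-\frac32k(T+1)$, so $G_0\le k\Delta/2$. In the pinned case $F(p,0)=V(p)$, so $G_0\le\Delta$. ∎

## Appendix C. The Oracle Lower Bound

### C.1 Legal Parameters

**Lemma 7 (Common legal domain).** *For every truncation $F_i^r$ and every center, a parameter $\gamma>0$ is legal exactly when $\gamma\le1/B$. In that case the regularized function (4) has exactly one critical point, which is its unique saddle point.*

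**Proof.** The second derivative of (4) in $\xi_i$ is $1/\gamma+B\cos\xi_i$. If $\gamma>1/B$, it is negative somewhere, so $\gamma$ is not legal.

Let $\gamma\le1/B$. The problem separates into $\xi$ and the remaining variables. The part in $\xi$ is convex. Its critical point equations are $\xi_i+\gamma B\sin\xi_i=\bar\xi_i$ and $\xi_{i'}=\bar\xi_{i'}$ for $i'\ne i$. Each left side is a strictly increasing bijection of $\mathbb R$, so there is exactly one solution.

In the remaining variables, Lemma 3 shows that $\nabla F_i^r$ is Lipschitz with constant $\max\{\sqrt nL/2,\mu\}<B\le1/\gamma$. So (4) is convex–concave. Its critical point equations in these variables, $p=\bar p-\gamma\nabla_pF_i^r$ and $y=\bar y+\gamma\nabla_yF_i^r$, ask for a fixed point of a contraction. They too have exactly one solution. The saddle points of a differentiable convex–concave function are its critical points. ∎

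*Remark.* For $\kappa\ge16$ one may instead take $B=L/8$, the value in the path family of Peng, Tang and Jia. The curvature of $F_i^r$ in $\tilde x$ is then at least $-2k\lambda=-L/128$. For $\gamma\le8/L$, the function (4) is therefore strongly convex–strongly concave outside $\xi$, and the conclusion of Lemma 7 still holds.

### C.2 Simulation by Truncations

Draw $u$ uniformly from $[D]^{E+1}$. Independently, draw $\sigma$ uniformly from the sequences in $[n]^{E+1}$ whose consecutive entries differ. Put $N=n(E+1)/64$.

**Lemma 8 (Deterministic algorithms fail).** *If a deterministic algorithm makes only legal queries and terminates on every instance of the family, then*

$$\mathbb P_{\sigma,u}\bigl(Q\le N\text{ and }\|\nabla V(p_{\rm out})\|\le4\varepsilon\bigr)\le\tfrac14 .$$

**Proof.** We run the algorithm against a simulated oracle that keeps a counter $r$, initially $0$. A query to component $i$ is a *hit* if $r\le E$ and $\sigma_r=i$, and a hit increases $r$ by one. After this update, the query is answered exactly for the truncation $F_i^r$.

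The simulation ends when the algorithm outputs a point or tries to exceed $N$ queries. It also ends if the transcript is one that the algorithm sees on no instance of the family. Every simulated query is thus legal for some instance, so by Lemma 7 its answer is well defined. We bound the probabilities of three events.

*Event 1: the counter reaches $E+1$.* Fix $u$. On this event the set of hit times determines $\sigma$, by replaying the algorithm. Indeed, the transcript determines the next query, the index queried at a hit is the next owner, and each answer depends only on $u$ and the owners already hit. The number of possible sets of hit times is at most

$$\binom{\lfloor N\rfloor}{E+1}\le\Bigl(\frac{3N}{E+1}\Bigr)^{E+1}=\Bigl(\frac{3n}{64}\Bigr)^{E+1}.$$

There are $n(n-1)^E\ge(n/2)^{E+1}$ equally likely owner sequences. So this event has probability at most $3/32<1/8$.

*Event 2: some query leaves the counter at a value $r$, and an edge $e>r$ is active at its center or at its simulated proximal response.* At a fixed point, uniform positions $u_{e-1},u_e$ give $\mathbb E\ell_e^2\le2\|Y_e\|^2/D$. By Markov's inequality, $e$ is active there with probability at most $2/(D\delta^2)$. This also holds if $Y_e=0$, since $e$ is then inactive.

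Now fix $\sigma$, a query number $\tau$ and a value $r$. The positions $u_0,\dots,u_{r-1}$ determine whether query $\tau$ is made and leaves the counter at $r$. If so, they also determine its center and its response. An edge $e>r$ uses only positions with index at least $r$, and these remain uniform given $u_0,\dots,u_{r-1}$. The cases for different $r$ are disjoint. A union bound over the queries, the two points and the edges therefore bounds the probability of Event 2 by

$$N\cdot2\cdot E\cdot\frac2{D\delta^2}\le\frac1{16}.$$

*Event 3: the simulation ends with counter at most $E$ and with an output $p$ such that $\hat u(p)=u_E$.* No answer depends on $u_E$ while the counter is at most $E$. So this event has probability at most $1/D\le1/16$.

*Comparison with the true oracle.* Suppose that Event 2 fails, and consider a query to component $i$. After the update, either $r=E+1$ or $\sigma_r\ne i$. This is immediate after a miss, and after a hit it holds because consecutive owners differ. Hence $F_i-F_i^r$ consists only of edges $e>r$.

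By Lemma 2, these edges and their gradients vanish at the center and at the simulated response. The simulated value and gradient are therefore correct. The simulated response is a critical point of the true function (4), so it is the true response by Lemma 7. By induction, the simulation reproduces the true run for up to $N$ queries.

If the true run has $Q\le N$ and $\|\nabla V(p_{\rm out})\|\le4\varepsilon$, then $\hat u(p_{\rm out})=u_E$ by Lemma 5. So one of the three events occurs, and their probabilities sum to at most $1/4$. ∎

## Appendix D. Completing the Proof for Every Condition Number

**Proof of Theorem 1.** Lemmas 3 and 6 place the family in $\mathcal F(n,L,\mu,\Delta)$. Together with Lemma 7, the bound $k\le k_0$ and the dimension count after (7), they give all the asserted properties of the instances.

*The size of $N$.* If $k_0=4$, then $nm/k_0\ge2^{-16}n^{3/4}\sqrt\kappa$. Otherwise $nm/k_0\ge2^{-7}\sqrt n\,\kappa$. In both cases $nm/k_0\ge2^{-16}h$. By (5), either $m=1$ or $T\ge1$, so $E+1\ge m(T+1)/2$. Also $T+1\ge2^{-23}S/k_0$. Hence

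$$n(E+1)\ge\max\{n,\,2^{-40}hS\},\qquad N\ge2^{-47}(n+hS).$$

*Randomized algorithms.* The family is finite. So for almost every seed, the algorithm is a deterministic one that makes only legal queries and terminates on the whole family. We apply Lemma 8 to each such seed and average, as in Yao (1977). This yields one fixed instance on which

$$\mathbb P_{\rm seed}\bigl(Q\le N\text{ and }\|\nabla V(p_{\rm out})\|\le4\varepsilon\bigr)\le\tfrac14 .$$

If the algorithm has a cap of at most $N$, it succeeds on this instance with probability at most $1/4<2/3$. This proves part 2.

Under the hypothesis of part 1, Markov's inequality gives $\mathbb P(\|\nabla V(p_{\rm out})\|>4\varepsilon)\le1/4$ on the same instance. Hence $\mathbb P(Q>N)\ge1/2$, and $\mathbb EQ\ge N/2\ge2^{-48}(n+hS)$. ∎

## References

S. Bubeck, Q. Jiang, Y.-T. Lee, Y. Li and A. Sidford. Complexity of highly parallel non-smooth convex optimization. *Advances in Neural Information Processing Systems* 32, 2019.

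Y. Carmon, J. C. Duchi, O. Hinder and A. Sidford. Lower bounds for finding stationary points I. *Mathematical Programming*, 184:71–120, 2020.

Y. Guo and Z. Xu. An order-optimal second-order algorithm for nonconvex–concave minimax optimization. arXiv:2612.42152, 2026.

Y. Han, G. Xie and Z. Zhang. Lower complexity bounds of finite-sum optimization problems: The results and construction. *Journal of Machine Learning Research*, 25(2):1–86, 2024.

H. Li, Y. Tian, J. Zhang and A. Jadbabaie. Complexity lower bounds for nonconvex-strongly-concave min-max optimization. *Advances in Neural Information Processing Systems* 34, 2021.

Y. Peng, Z. Tang and W. Jia. On the complexity of finite-sum nonconvex–strongly-concave minimax optimization with exact proximal oracles. arXiv:2611.04806, 2026.

B. Woodworth and N. Srebro. Tight complexity bounds for optimizing composite objectives. *Advances in Neural Information Processing Systems* 29, 2016.

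W. Wu, H. Zhang, C. Zhang, Y. Li, C. Zheng, C. Fang, H. Li and Z. Lin. Sharp fresh-gradient complexity of nonconvex–strongly-concave minimax optimization. arXiv:2610.00229, 2026.

A. C.-C. Yao. Probabilistic computations: Toward a unified measure of complexity. *18th Annual Symposium on Foundations of Computer Science*, 222–227, 1977.

S. Zhang, Q. Wu and J. Yang. Tight lower bounds for stochastic nonconvex-strongly-concave minimax optimization. arXiv:2609.35206, 2026.

S. Zhang, J. Yang, C. Guzmán, N. Kiyavash and N. He. The complexity of nonconvex-strongly-concave minimax optimization. *Uncertainty in Artificial Intelligence*, PMLR 161:482–492, 2021.

Q. Zhou. Near-optimal complexity of finite-sum nonconvex-strongly-concave minimax optimization. arXiv:2610.04944, 2026.
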